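# Non Uniform Selection of Solutions Reaches the k-SAT Threshold for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufkhad and Hugel bound the 3-SAT threshold by orienting the graph of solutions with a local rule and taking the first moment of the minimal solutions over typical formulas. They ask whether other orientations do better. We show that, in the standard model and for every sufficiently large $k$, this method reaches the exact threshold. We define an explicit sequence of local, circuit-free orientations that are correct for every formula. When the formulas are required to have typical neighborhoods up to an increasing depth, the resulting first moment bounds decrease to the $k$-SAT threshold. The value of the threshold is due to Ding, Sly and Sun, whose upper bound uses interpolation. The case of small $k$, including $k=3$, remains open.

## 1 Introduction

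A random $k$-CNF formula with $n$ variables and $cn$ clauses stops being satisfiable at a threshold value of $c$. The oldest upper bound on this value comes from the expected number of solutions, and equals $5.191$ for $k=3$ [1]. Two ideas have improved it. One is to count only selected solutions, such as those that cannot be improved by one or two flips [2, 3]. The other is to discard formulas whose numbers of occurrences are atypical [4, 5].

Boufkhad and Hugel [6] describe selection through the *graph of solutions*, in which two solutions are adjacent when they differ in one variable. One orients this graph without circuits and counts the *minimal* solutions, those with no outgoing edge. The earlier orientations were *uniform*: all edges flipping a given variable pointed the same way. A non uniform one gave the bound $4.500$. They note that one minimal solution per component can be achieved by looking at the whole graph, and ask for better orientations that are decided locally.

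The threshold was eventually found by other means. Ding, Sly and Sun [7] proved the survey propagation prediction [8] for large $k$, taking the upper bound from the interpolation method [9, 10]. Recent preprints give the bound $4.268$ for $k=3$ [11] and address the prediction for all $k\ge3$ [12, 13]. First moment computations are known to be exact in regular models, where all neighborhoods look alike [14, 15]. In the standard model they were, to our knowledge, known to be sharp only up to an error that vanishes as $k\to\infty$ [3, 15].

We prove that for each fixed large $k$ the method of [6] has no inherent error. Our orientation lets a variable move the wrong way when this helps an earlier variable to move the right way. For example, the clause $a\vee b$ has the solutions $10$, $11$, $01$. Orienting all flips from $1$ to $0$ leaves two minimal solutions, whereas our rule gives $10\to11\to01$.

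The difficulty lies in the maximization. Once neighborhoods are prescribed to a large depth, the law of a variable may depend on its whole neighborhood. For a lower bound one may keep only the predicted laws, as in [7]. For an upper bound all laws must be considered, including those that exploit rare irregular regions of the formula.

Section 2 fixes the notation. Section 3 defines the orientation and states the results. Section 4 reduces them to a maximization, which is carried out in the appendices.

## 2 Definitions and Notations

### 2.1 The Model

The formula $F$ has $m=\lfloor cn\rfloor$ clauses, each a list of $k$ independent uniform literals on the variables $1,\dots,n$. We put
$$d=kc,\qquad \varepsilon=2^{-k/10},\qquad I_k=[2^k\ln2-2,\ 2^k\ln2].$$
The letter $C$ denotes absolute constants. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy.

An *edge* of $F$ is an occurrence of a variable in a clause; it carries a sign and a position. The degree of a variable $v$ is $d_v$. Two variables are *neighbors* if they share a clause.

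Locally $F$ converges to the Poisson tree $\mathbb T$. In this tree each variable has $\mathrm{Poisson}(d)$ child clauses, each clause has $k-1$ child variables, and signs and positions are uniform. Let $\mathcal T_L$ be the event that the empirical law of the depth-$L$ neighborhoods of the variables is within total variation $1/L$ of their law in $\mathbb T$. For fixed $L$ we have $\Pr(\mathcal T_L)\to1$.

Functions on $\mathbb T$ are always measurable and independent of the choice of root. We write $\overline\sum_v$, $\overline\sum_e$, $\overline\sum_a$ for totals *per variable*. These are the expectations of the value at the root, of the sum over its edges, and of $1/k$ times the sum over its clauses. By the mass transport principle [16], integrable totals may be regrouped like finite sums.

### 2.2 The Threshold

Given a law $\mu$ on $[0,1)$, take independent samples $\eta_j,\eta_{ij}^\pm$ of $\mu$ and independent $d^\pm\sim\mathrm{Poisson}(d/2)$. Set
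$$A^\pm=\prod_{i\le d^\pm}\Big(1-\prod_{j<k}\eta^\pm_{ij}\Big),\qquad \eta'=\frac{(1-A^-)A^+}{A^++A^--A^+A^-}.\tag{1}$$

We use the following result of Ding, Sly and Sun [7]. For large $k$ and $c\in I_k$, the iteration $\mu\mapsto\mathrm{law}(\eta')$, started from the point mass at $1/2$, converges weakly to a fixed point $\mu$. At this fixed point,
$$\Phi(c)=\mathrm E\ln(A^++A^--A^+A^-)-(k-1)c\,\mathrm E\ln(1-\eta_1\cdots\eta_k)$$
is finite and strictly decreasing on $I_k$. It has a zero $c_k$, which is the satisfiability threshold.

### 2.3 Types of Clauses and Variables

Let $z\in\{0,1,*\}^n$. An occurrence is *critical* if it is true and all other occurrences of its clause are false. We call $z$ a *cover* [17, 18] if:

- every clause has a true occurrence or at least two starred occurrences;
- every unstarred variable has a critical occurrence.

Start from a solution and repeatedly star a variable that has no critical occurrence. The first condition is preserved, so the process ends at a cover, the *core* of the solution.

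A clause with no true occurrence is *residual*. The starred variables and the residual clauses form a bipartite multigraph. Its cycle rank is denoted by $\mathrm{cyc}(z)$.

## 3 Selection of Solutions

### 3.1 Construction of a Correct Orientation

Fix $L\ge1$. A *repair* of the variable $u$ in a solution $\sigma$ is a path in the graph of solutions that starts at $\sigma$, flips only variables $v\ge u$, and ends with $u$ set to $0$. Let $\ell_u(\sigma)$ be the least length of a repair, truncated at $L$; it equals $L$ if there is no repair. Thus $\ell_u(\sigma)=0$ exactly when $\sigma_u=0$.

**Our orientation.** Each edge points to the endpoint whose vector $(\ell_1,\dots,\ell_n)$ is lexicographically smaller. We denote by $X_L$ the number of minimal solutions.

For $L=1$ this is the uniform orientation of [2, 3]. For larger $L$ it realizes, by single flips, a version of the multiple-flip selection proposed in [3].

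**Lemma 1.** *For every formula, this orientation is circuit-free. The direction of an edge flipping $v$ depends only on the clauses, the values and the relative order of the variables within distance $2L$ of $v$. A solution is minimal if and only if no variable equal to $1$ has a repair of length at most $L$.*

*Proof.* The endpoints of an edge flipping $v$ differ in $\ell_v$. So the vector decreases strictly along every edge.

A shortest repair of $u$ flips a connected set of variables containing $u$, since flips in other components can be omitted. Hence $\ell_u$ is determined within distance $L$ of $u$, which gives locality.

Suppose $u$ is the first variable equal to $1$ that has a repair of length at most $L$. The first flip of a shortest repair decreases $\ell_u$. Earlier variables keep their values, and their coordinates are $0$ or $L$, so these cannot increase. Thus $\sigma$ is not minimal.

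If there is no such $u$, every possible flip turns some $v$ from $0$ to $1$. This increases $\ell_v$ and changes no earlier coordinate. ∎

Every component of the graph of solutions contains a minimal solution. Therefore
$$\Pr(F\text{ is satisfiable})\le \mathrm E[X_L\mathbf 1_{\mathcal T_L}]+o(1).$$
The infimum $c_k(L)$ of the densities at which $\mathrm E[X_L\mathbf 1_{\mathcal T_L}]\to0$ is thus an upper bound on the threshold. It is nonincreasing in $L$.

### 3.2 Summary of Results

**Theorem 1.** *There is $k_0$ such that, for every $k\ge k_0$ and every $c>c_k$, the expectation $\mathrm E[X_L\mathbf 1_{\mathcal T_L}]$ is exponentially small in $n$ for all large enough $L$. Consequently*
$$\lim_{L\to\infty}c_k(L)=c_k .$$

This follows from a bound on the exponent.

**Theorem 2.** *For $k\ge k_0$ and $c\in I_k$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\ln \mathrm E[X_L\mathbf 1_{\mathcal T_L}]\le\max\{\Phi(c),-2^{-k/10}\}.$$

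The right side is negative for $c>c_k$ in $I_k$. For $c\ge2^k\ln2$, the expected number of all solutions is already exponentially small. So Theorem 2 implies Theorem 1.

The same exponent bounds the probability that $F$ is both satisfiable and in $\mathcal T_L$. It also bounds the expected number of components of the graph of solutions on $\mathcal T_L$.

## 4 The First Moment Method

From now on $k$ is large and $c\in I_k$.

### 4.1 From Minimal Solutions to Colorings

**Lemma 2.** *In every formula, at most $2^{\mathrm{cyc}(z)+kn/L}$ minimal solutions extend a given cover $z$.*

*Proof.* Deleting at most $\mathrm{cyc}(z)$ variables turns the residual graph into a forest. Root its trees. Repeatedly take a deepest node whose subtree has more than $L$ variables, and delete it, or all its variables if it is a clause. This deletes at most $kn/L$ further variables and leaves trees with at most $L$ variables each.

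Let $\sigma,\sigma'$ be solutions extending $z$ that agree on the deleted variables but differ on one of the trees. Some variable of that tree on which they differ can be flipped in $\sigma$. Indeed, a clause blocking such a variable is satisfied by $\sigma'$, so it contains another one, whose occurrence is false under $\sigma$. If all were blocked, we would obtain an infinite nonbacktracking walk in the tree.

By induction, $\sigma$ can be changed into $\sigma'$ on this tree by flipping each differing variable once, and vice versa. In one of the two solutions this repairs the first differing variable. By Lemma 1 they are not both minimal. ∎

Call a cover *small* if it has at most $\varepsilon n$ stars and at most $k^2\varepsilon n$ starred occurrences in residual clauses. The next lemma is in the spirit of [18].

**Lemma 3.** *For large $n$, the expected number of solutions whose core is not small is at most $e^{-\varepsilon n}$.*

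*Proof.* If the core of $\sigma$ has too many stars, let $U$ be the first $\lfloor\varepsilon n\rfloor$ variables starred. Under $\sigma$, no clause has one true occurrence in $U$ and $k-1$ false occurrences outside $U$. The expected number of such pairs $(\sigma,U)$ has exponent at most
$$\ln2+H(\varepsilon)-c2^{-k}\big(1+k\varepsilon(1-\varepsilon)^{k-1}\big)\le-k\varepsilon/2 .$$

Now fix $\sigma$ and a set $U$ with $|U|\le\varepsilon n$. Let $N$ count the occurrences of $U$ in clauses whose occurrences outside $U$ are all false. Then
$$\mathrm E[e^N\mathbf 1_{\sigma\text{ is a solution}}]\le(1-2^{-k}+Ck\varepsilon2^{-k})^m.$$
Summing over $\sigma$ and $U$, the pairs with $N>k^2\varepsilon n$ have exponent at most $(Ck-k^2)\varepsilon$. ∎

We encode covers by colors on edges, as in [7, 15]. To account for the factor $2^{\mathrm{cyc}(z)}$ we give each star a spin, as in the Fortuin–Kasteleyn expansion. A variable has a *state* in $\{0,1,*^+,*^-\}$. An edge has one of the colors $\mathsf r$ (critical), $\mathsf b$ (true, not critical), $\mathsf y$ (false) or $\mathsf g^\pm$ (starred). The nonzero local weights $w$ are as follows.

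| Node | Configuration | Weight |
|---|---|---|
| variable in state $0$ or $1$ | false edges $\mathsf y$; true edges $\mathsf r$ or $\mathsf b$; at least one $\mathsf r$ | $1$ |
| variable in state $*^\pm$ | all edges $\mathsf g^\pm$ | $1/2$ |
| clause | one $\mathsf r$, the others $\mathsf y$ | $1$ |
| clause | no $\mathsf r$, some $\mathsf b$, at least two edges not $\mathsf y$ | $1$ |
| clause | $j\ge2$ edges $\mathsf g$ with equal spins, the others $\mathsf y$ | $2^{j-1}$ |

Spins are constant on residual components, so the colorings of a cover $z$ have total weight $2^{\mathrm{cyc}(z)}$. Let $Z$ be the total weight of the colorings of small covers. Lemmas 2 and 3 give
$$\mathrm E[X_L\mathbf 1_{\mathcal T_L}]\le e^{-\varepsilon n}+2^{kn/L}\,\mathrm E[Z\mathbf 1_{\mathcal T_L}].\tag{2}$$

### 4.2 Expression of the First Moment and its Constraints

A *profile* $\nu$ is a local limit of colorings of small covers, along formulas converging locally to $\mathbb T$. Profiles form a compact set. Let $\nu_v,\nu_a,\nu_e$ be the laws of the configuration at a variable, a clause and an edge, conditionally on the whole tree $\mathbb T$. The edges of a variable are listed in random order. For $e=(v,a)$, both $\nu_v$ and $\nu_a$ have marginal $\nu_e$. Define
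$$B(\nu)=\overline\sum_v\big(H(\nu_v)+\mathrm E_{\nu_v}\ln w\big)+\overline\sum_a\big(H(\nu_a)+\mathrm E_{\nu_a}\ln w\big)-\overline\sum_eH(\nu_e).$$

**Lemma 4.** $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\ln \mathrm E[Z\mathbf 1_{\mathcal T_L}]\le\sup_\nu B(\nu)$.

*Proof.* We use the colored configuration model, as in [7, 19]. The *$r$-type* of an edge consists of its sign, its position, and the two trees of nonbacktracking walks of length at most $r$ leaving its ends. The $r$-type of a node is the multiset of the types of its edges. Define $B_r$ like $B$, but condition each local law only on the $r$-type. By martingale and dominated convergence, $B_r(\nu)\to B(\nu)$.

Cut all edges of $F$ in two, and rematch the halves uniformly at random within each type. By induction on the depth, all types are unchanged. Hence the law of $F$ is unchanged.

Prescribe the frequencies of the configurations in each node type. The number of ways to realize them is at most the exponential of the total node entropy. The probability that the matching respects the colors is a product of inverse multinomial coefficients, one for each edge type, which gives the edge entropy with a minus sign. We may restrict this computation to finitely many types: the others carry an arbitrarily small fraction of the edges, and cost a bounded factor per edge.

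It follows that, for every $\delta>0$, each profile $\nu$ has a neighborhood in the local topology whose colorings have expected weight at most $e^{n(B(\nu)+\delta)}$ for large $n$. Finitely many such neighborhoods cover all profiles. For large $L$ and $n$, they cover all colorings counted by $Z\mathbf 1_{\mathcal T_L}$. ∎

### 4.3 Maximization of B

**Proposition 1.** *For $k\ge k_0$ and $c\in I_k$, every profile satisfies $B(\nu)\le\max\{\Phi(c),-\varepsilon\}$.*

Together with (2) and Lemma 4, this proves Theorem 2. The proof has three steps.

1. Appendix A constructs the survey propagation laws $\pi$ and writes $B(\nu)=\Phi(c)-K$, where $K$ is an alternating sum of relative entropies.
2. Appendix B shows that if $B(\nu)\ge-\varepsilon$, then most variables are nearly unbiased under $\nu$.
3. Appendix C proves $K\ge0$ for such profiles.

## 5 Conclusion

For large $k$ in the standard model, neither fractional weights nor orientations with circuits are needed. Local circuit-free orientations, counted over locally typical formulas, already reach the threshold. We have not made $k_0$ explicit, and we have not treated the balanced models of [6]. Lemmas 1 and 2 hold for all $k$, but the maximization does not. Whether $c_3(L)$ tends to the 3-SAT threshold is open.

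## Appendices

## A The Stationary Point

### A.1 Messages

An edge $e=(v,a)$ carries a message $\eta_e$ from $v$ to $a$, and a message $p_e=\prod_{e'\in a\setminus e}\eta_{e'}$ from $a$ to $v$. Let $A_e$ be the product of $1-p_{e'}$ over the other edges of $v$ with the sign of $e$. Let $A'_e$ be the same product over the opposite sign. Equation (1) reads
$$\eta_e=\frac{(1-A_e')A_e}{A_e+A_e'-A_eA_e'}.\tag{3}$$

Put $\Lambda=\frac d2(\mathrm E_\mu\eta)^{k-1}$ and $\rho=\exp(-2^{k/5})$. A variable is *regular* if:

- its degree is at most $2d$;
- all its incoming messages satisfy $p_e\le2^{-k/2}$;
- for each sign, these messages sum to within $\varepsilon$ of $\Lambda$.

A family of incoming messages is *very regular* if the same holds with $3d/2$ and $\varepsilon/2$.

**Lemma 5.** *We have $\mu(|\eta-\frac12|>\varepsilon)\le\rho$ and $\Lambda=k\ln2+O(k^2\varepsilon)$. A Poisson family of clauses with independent inputs of law $\mu$ is very regular with probability at least $1-\rho$. Equations (3) have a solution in which $\eta_e$ has law $\mu$ and is a function of the subtree behind $v$.*

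*Proof.* Suppose the first estimate holds at some stage of the iteration (1). The estimate on $\Lambda$ at that stage follows. A clause sending $p_e>2^{-k/2}$ has at least $k/4$ inputs above $0.51$, which has probability at most $2^k\rho^{k/4}$. For each sign, the other clauses give a compound Poisson sum with jumps at most $2^{-k/2}$ and variance at most $k2^{-k/2}$. By Bernstein's inequality, the family is very regular with probability at least $1-\rho$. In that case (3) gives $|\eta-\frac12|\le\varepsilon$. So the first estimate holds at every stage. It passes to the weak limit, and the same argument then applies to $\mu$.

For the last claim, feed independent $\mu$-samples into the tree at depth $\ell$. It suffices to show that the variance of the output, given the tree, tends to $0$.

Resample one input, and measure changes along its path by the difference of log-odds, truncated at $1$. Each step acts on the odds by a Möbius map with nonnegative coefficients, so it does not increase this distance. Suppose the other clauses of the variable are very regular and the other inputs of the clause are at most $0.51$. Then the step contracts the distance by $C(0.51)^k$. These events are independent along the path and fail with probability at most $k\rho$. The Efron–Stein inequality bounds the expected variance by $[kd(C(0.51)^{2k}+k\rho)]^\ell$, which tends to $0$. ∎

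At a regular variable, $|\eta_e-\frac12|\le\varepsilon$ and $A_e=2^{-k}(1+O(k^2\varepsilon))$ for every edge $e$. A clause is *clean* if all its variables are regular, and *dirty* otherwise.

### A.2 Blocks

As in [7], we enclose the irregular variables in finite subtrees. Put $\zeta_v=0$ if $v$ is regular, and $\zeta_v=30k+\lceil4\ln(1+d_v)\rceil$ otherwise. A finite connected set $S$ of variables has *value* $\sum_{v\in S}(\zeta_v-1)$. The *height* $h(v)$ is the largest value of such a set containing $v$, or $0$ if no value is positive. A *block* is a component of $\{h>0\}$.

**Lemma 6.** *Heights and blocks are finite, and the number of edges at the block of the root is square integrable. Heights of neighbors differ by at most $1$. Each variable $v$ lies in at most one clause containing a variable higher than $v$.*

*Proof.* The expected number of connected sets $S$ of size $s$ containing the root is at most $(16kd)^s$. Fix one, and call a clause *internal* if it contains two variables of $S$. There are fewer than $s$ internal clauses, and they have at most $2s$ incidences with $S$.

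Call $v\in S$ a *seed* if its non-internal clauses are not very regular. Call an internal clause a *seed* if one of its inputs from outside $S$ exceeds $0.51$. By the Mecke formula for Poisson processes, these events are independent, and each has probability at most $k\rho$. Call $v$ *crowded* if it has more than $2^{k/4}$ internal clauses. At most $2^{1-k/4}s$ variables are crowded. Let $N$ be the number of seeds and crowded variables.

Call an internal clause *strong* if it sends some $p_e>2^{-k/2}$. Let $v$ be neither a seed nor crowded. Then $v$ is regular unless it lies in a strong clause. Also, its message to $a$ is at most $0.51$ unless it lies in a strong clause other than $a$.

Consider the forest formed by the strong clauses and by those of their variables in $S$ that are seeds, crowded, or shared by two strong clauses. In this forest, each strong clause that is not a seed has degree at least $3$, and there are at most $N$ leaves. So there are at most $2N$ strong clauses, and at most $(2k+1)N$ irregular variables in $S$.

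An irregular variable has $\zeta_v\le43k+4e^{-3k}d_v$. Hence $\sum_S\zeta_v\ge s/2$ requires either $s/k^3$ seeds or $\sum_Sd_v\ge e^{3k}s/16$. The expected number of such sets $S$ is therefore at most $\exp(-2^{k/7}s)$. In particular, heights are finite.

Suppose a block contains a geodesic of length $\ell$ from the root. Cover the geodesic by a minimal family of sets of positive value. Each set meets it in an interval, so no variable lies in three of the sets. Their union $S$ has $|S|>\ell$ and $\sum_S\zeta_v\ge|S|/2$. This has probability at most $\exp(-2^{k/7}\ell)$. The number of edges within distance $\ell$ has fourth moment at most $C^{k\ell}$, and square integrability follows.

Adding a neighbor to a set lowers its value by at most $1$, which gives the second claim. Finally, suppose $u,u'$ are higher than $v$ and lie in different clauses of $v$. Their optimal sets avoid $v$, so they are disjoint. Joining them through $v$ gives $h(v)\ge h(u)+h(u')-1\ge h(u)$, a contradiction. ∎

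### A.3 The Reference Laws

Define functions of the color of $e$ by
$$q_e(\mathsf y)=\eta_e,\quad q_e(\mathsf r)=1-\eta_e,\quad q_e(\mathsf b)=(1-\eta_e)(1-A_e),\quad q_e(\mathsf g^\pm)=\tfrac12(1-\eta_e)A_e.$$
Let $\hat q_e$ equal $p_e$ at $\mathsf r$ and $1-p_e$ elsewhere. Let $A_v^\pm$ be the products of $1-p_e$ over the two signs at $v$. Put
$$\pi_v=\frac{w\prod_{e\in v}\hat q_e}{Z_v},\qquad\pi_a=\frac{w\prod_{e\in a}q_e}{Z_a},\qquad\pi_e=\frac{q_e\hat q_e}{Z_a},$$
where $Z_v=A_v^++A_v^--A_v^+A_v^-$ and $Z_a=1-\prod_{e\in a}\eta_e$. By (3), these are probability laws, and $\pi_v,\pi_a$ have marginal $\pi_e$.

For a node or edge $x$, put $K_x=\mathrm{KL}(\nu_x\|\pi_x)$. Let $D$ be a finite connected set of variables. Consistent local laws have a Markov extension to the tree formed by $D$ and all its clauses. Let $K(D)$ be the relative entropy of the extension of $\nu$ with respect to that of $\pi$.

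If $D$ is a block, or a single variable of height $0$, all its outside neighbors are regular. The extension of $\pi$ is then proportional to the product of the weights and of boundary factors $q_e\ge2^{-k-3}$. So $K(D)$ is at most $Ck$ times the size of this tree. By Lemma 6, all $K_x$ are finite and integrable. The chain rule gives, for every $D$,
$$K(D)=\sum_{v\in D}\Big(K_v-\sum_{e\in v}K_e\Big)+\sum_{a:\ a\cap D\ne\emptyset}K_a\ \ge0.\tag{4}$$

The terms $\mathrm E_{\nu_e}\ln q_e$ and $\mathrm E_{\nu_e}\ln\hat q_e$ are nonpositive and have an integrable sum, so each is integrable. They cancel when we expand the relative entropies, leaving
$$B(\nu)=\Phi(c)-K,\qquad K=\overline\sum_vK_v+\overline\sum_aK_a-\overline\sum_eK_e.\tag{5}$$

## B Inspection of the Biased Profiles

We need three properties of $F$, each of which holds with high probability. Bars and norms of functions on literals refer to the uniform law. The properties pass to $\mathbb T$, because bounded measurable functions are $L^2$ limits of local functions.

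**(P1)** *For every function $y$ from literals to $[0,1]$ with $\bar y\ge\varepsilon$,*
$$\overline\sum_a\prod_{e\in a}y_e\ge c(\bar y-\varepsilon)^k-C\sqrt{kc}\,\|y\|^k.$$

To see this, round $y$ down to multiples of $\varepsilon$, which leaves at most $e^{kn}$ functions. Then use the lower tail bound $\exp(-t^2/(2\sum\mathrm EY_i^2))$ for a sum of independent nonnegative variables $Y_i$.

**(P2)** *Let $f,g$ be bounded functions on literals that vanish at variables of degree above $2d$. For positions $i\ne j$,*
$$\Big|\overline\sum_af(a_i)g(a_j)-c\bar f\bar g\Big|\le C\sqrt d\,\|f\|\,\|g\|+o(1).$$

We use the following theorem of [20]. Take a random graph on $N$ vertices with independent edges of probability at most $c/N$. Delete the edges at any $10N/c$ vertices, and suppose the remaining degrees are at most $d'$. Then, with high probability, the resulting adjacency matrix is within $C(\sqrt c+\sqrt{d'})$ of the original mean in operator norm. Apply this to the bipartite graph of the pairs $(a_i,a_j)$, which differs from such a graph by $o(n)$ edges.

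**(P3)** *A set $U$ of at most $2^{-k/30}n$ variables has at most $2|U|+100t$ occurrences in any $t$ clauses.*

For given $t$ and $|U|=\gamma n$, a union bound shows that the failure probability is at most
$$\binom n{|U|}\binom mt2^{kt}\gamma^{2|U|+100t}\le(e^2\gamma)^{|U|}\gamma^{38t}.$$
These bounds sum to $o(1)$.

For a profile, let $y_v^\pm$ be the probabilities under $\nu_v$ that the two literals of $v$ are false. Let $\varphi_v=1-y_v^+-y_v^-$ be the probability of a star, so that $\overline\sum_v\varphi_v\le\varepsilon$.

**Lemma 7.** *If $B(\nu)\ge-\varepsilon$, then $\beta:=\overline\sum_v(y_v^+-y_v^-)^2\le Ck^2\varepsilon$.*

*Proof.* The *shadow* of a color is obtained by merging $\mathsf r$ and $\mathsf b$ into one symbol $\mathsf t$. The entropy at a variable is at most that of its state, plus the entropies of its edge colors given their shadows. The configuration at a clause is determined by its shadows, and these are never all $\mathsf y$. So their joint entropy is at most the sum of their entropies plus $\ln(1-\prod y_e)$. For small covers, the weights contribute at most $k^2\varepsilon$. Hence
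$$B(\nu)\le\overline\sum_vH(\text{state of }v)-\overline\sum_a\prod_{e\in a}y_e+k^2\varepsilon.\tag{6}$$

The first term is at most $\ln2-\beta/2+Ck\varepsilon$. Also $\|y\|^2\le(1+\beta)/4$. So (P1) gives
$$\beta\le Ck^2\varepsilon+C\sqrt k\,\big((1+\beta)/2\big)^{k/2}.$$
Either the lemma holds, or $\beta\ge1-k^{-1/2}$.

We exclude the second case by the overlap gap argument of [21, 22]. In that case the first term of (6) is $o_k(1)$, and hence so is the second. Sample the states independently from a local approximation of their laws. This is a randomized local algorithm whose output has at most $2\varepsilon n$ stars and $o_k(1)n$ entirely false clauses. By randomly exchanging the two literals of each variable before and after the run, we make the output unbiased when coded by $\pm1$ and $0$.

Run the algorithm again after resampling a fraction $t$ of the clauses and of the random seeds. The normalized inner product of the two outputs concentrates around a continuous function of $t$. This function is near $1$ at $t=0$ and equals $0$ at $t=1$. Fix a $t$ at which it equals $1/2$.

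There are $\exp(n(\ln2+H(1/4)+o_k(1)))$ possible pairs of outputs with this inner product. For a fixed pair, each clause index is entirely false in at least one run with probability $(2-o_k(1))2^{-k}$, independently of the others. So only $o_k(1)n$ indices fail with probability at most $\exp(-n(2\ln2-o_k(1)))$. As $H(1/4)<\ln2$, with high probability no such pair exists. This is a contradiction. ∎

## C Inspection of the Remaining Profiles

Assume $B(\nu)\ge-\varepsilon$. By (5), it remains to prove $K\ge0$.

Let $\kappa_v$ and $\Delta_v$ be the relative entropy and the total variation distance between the laws of the state of $v$ under $\nu$ and $\pi$. We have $\Delta_v^2\le\kappa_v$, and Lemma 7 gives
$$\overline\sum_{v\text{ regular}}\Delta_v^2\le Ck^2\varepsilon.\tag{7}$$

Let $K_e^0$ be the relative entropy of the shadow at $e$; it is at most $\kappa_v$ for $e\in v$. Put
$$x_e=\nu_e(\mathsf r\mid\mathsf t),\qquad\bar x_e=\pi_e(\mathsf r\mid\mathsf t),\qquad s_e=\sqrt{\nu_e(\mathsf t)}\,|x_e-\bar x_e|,$$
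$$U_v=K_v-\sum_{e\in v}(K_e-K_e^0),\qquad W_a=K_a-\sum_{e\in a}K_e^0 .$$
We shall use twice the inequality
$$\mathrm{KL}(\nu\|\pi)\ge\mathrm E_\nu\ln f-\ln\mathrm E_\pi f.\tag{8}$$

### C.1 Regular Variables

**Lemma 8.** *If $v$ is regular, then $U_v\ge\kappa_v-Ck2^{-k}\sum_{e\in v}s_e^2$.*

*Proof.* Condition on one of the states $0,1$. Under $\pi$, the indicators of $\mathsf r$ on the true edges are independent Bernoulli($p_e$) variables, conditioned not to be all zero. The excluded event has probability $A\le2^{1-k}$.

Let $f_e$ be the density of Bernoulli($x_e$) with respect to Bernoulli($\bar x_e$). Put $t_e=f_e(0)-1\in[-1,1]$, $T=\sum t_e\le k$ and $S=\sum t_e^2$. Before conditioning, $f_e$ has mean $1+At_e$. Using $1+t\ge e^t(1-t^2)$, we get
$$(1-A)\Big(\mathrm E_\pi\prod f_e-1\Big)\le e^{AT}-1+A-Ae^T(1-S)_+.$$

If $T\le3$, convexity bounds the right side by $e^3AS$. If $T>3$, it is at most $A(2T+1-e^T(1-S)_+)$. This is negative when $S\le1/2$, and at most $(4k+2)AS$ otherwise.

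By (8), the conditional relative entropy at $v$ is therefore at least the sum of those at its true edges, minus $CkAS$. Average over the state and apply the chain rule. ∎

### C.2 Clean Clauses

Index the edges and variables of a clean clause by $1,\dots,k$. Let $\hat y_j$ and $\hat\varphi_j$ be the differences between $\nu$ and $\pi$ in the probability of $\mathsf y$ and of a star. Let $m_j=\nu_j(\mathsf g^+)-\nu_j(\mathsf g^-)$. Put
$$\tau=k^22^{-k},\qquad Q_a=2^{1-k}\sum_{i\ne j}(m_im_j-\hat y_i\hat y_j-2\hat\varphi_i\hat y_j).$$
Fix a sufficiently small absolute constant $\alpha>0$. Call the clause *hot* if $\sum_j\Delta_j>\alpha k$.

**Lemma 9.** *For a clean clause, $W_a\ge\frac\tau4\sum_js_j^2-Q_a-E_a$, where*
$$E_a=k^C\varepsilon2^{-k}\sum_j\Delta_j^2+2^{-0.98k}\sum_{i\ne j}\Delta_i^2\Delta_j+\mathbf 1_{a\text{ hot}}\Big(C+2\sum_j\varphi_j\Big).$$

*Proof.* Let $f_j$ be the density of the shadow law of $\nu_j$ with respect to that of $\pi_j$. On true colors, multiply it by $1+\tau(x_j-\bar x_j)(\mathbf 1_{\mathsf r}-\bar x_j)$. Then $\mathrm E_\pi f_j=1$ and $\mathrm E_\nu\ln f_j\ge K_j^0+\tau s_j^2/2$. By (8),
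$$W_a\ge\frac\tau2\sum_js_j^2-\ln\mathrm E_\pi\prod_jf_j.$$

Let $Y_j,R_j,B_j,G_j^\pm$ be the values of $q_jf_j$ at $\mathsf y,\mathsf r,\mathsf b,\mathsf g^\pm$. Put $G_j=G_j^++G_j^-$, $M_j=G_j^+-G_j^-$ and $T_j=Y_j+B_j+G_j$. Summing over the configurations of the clause gives
$$\begin{aligned}Z_a\,\mathrm E_\pi\prod_j f_j={}&\prod_j T_j-\prod_j Y_j+\sum_j(R_j-B_j-G_j)\prod_{i\ne j}Y_i\\&+\tfrac12\prod_j(Y_j+G_j+M_j)+\tfrac12\prod_j(Y_j+G_j-M_j)-\prod_j(Y_j+G_j).\end{aligned}\tag{9}$$

At $\nu=\pi$ we have $Y_j=\frac12+O(\varepsilon)$, $T_j=1$, $M_j=0$ and $R_j-B_j=G_j=O(2^{-k})$. Put $u_j=\Delta_j+\tau s_j$. The deviations from these values are:

- $\hat y_j,\hat\varphi_j,m_j$ for $Y_j,G_j,M_j$, each multiplied by $Z_a/(1-p_j)=1+O(2^{-k})$;
- $O(2^{-k}\Delta_j+\tau s_j)$ for $R_j-B_j$;
- $O(2^{-k}u_j)$ for $T_j$, because $(1-p_j)T_j+p_jR_j=Z_a$.

In particular, (9) is at most $C\prod_j(1+2\varphi_j)$. This settles the hot case, since $|Q_a|\le1$.

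If the clause is not hot, expand (9) in the deviations. The expression is affine in the deviations of each index. Its constant term is $Z_a$, and its linear terms vanish because $\mathrm E_\pi f_j=1$.

First set the quantities $\tau s_j$ aside. The quadratic part is $Q_a$, up to the first term of $E_a$. The higher terms total at most
$$k^C2^{-k}e^{C\alpha k}\sum_{i<j<l}\Delta_i\Delta_j\Delta_l,$$
which the second term of $E_a$ covers when $\alpha$ is small.

The remaining contributions contain a factor $\tau s_j$. They total at most
$$2^{-0.9k}\sum_{i\ne j}\tau s_ju_i\le\frac\tau4\sum_js_j^2+4^{-k}\sum_j\Delta_j^2.$$
We conclude with $\ln x\le x-1$. ∎

### C.3 Summation

Put $\omega_v=(3/4)^{h(v)}$ and $\omega_a=\min_{v\in a}\omega_v$. By Lemma 6, $\omega_a=\omega_v$ for all clauses of $v$ but at most one. That clause, the *uphill* clause of $v$, has $\omega_a=\frac34\omega_v$.

For each $t\ge1$, regroup $K$ using (4) on the components of $\{h\ge t\}$. Average these identities with weights $\frac14(\frac34)^{t-1}$. Discarding the nonnegative terms $K(D)$ with $t\ge2$, we obtain
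$$K\ge\frac14\overline\sum_{\text{blocks }D}K(D)+\overline\sum_v\omega_vU_v+\overline\sum_a\omega_aW_a-\overline\sum_{e=(v,a)}(\omega_v-\omega_a)K_e^0.\tag{10}$$

Define
$$\mathcal G=\overline\sum_{v\text{ regular}}\omega_v\kappa_v,\qquad\mathcal D=\overline\sum_{a\text{ dirty}}\omega_aK_a.$$

Every edge $e$ of $a$ satisfies $s_e^2\le K_e\le K_a$. So the irregular variables, the dirty clauses, and the losses in Lemma 8 on edges of dirty clauses together cost at most $Ck\mathcal D$. On edges of clean clauses, the terms $\tau s_e^2/4$ of Lemma 9 absorb the losses in Lemma 8. At regular variables, the last sum in (10) costs at most $\mathcal G/4$. Hence
$$K\ge\frac14\overline\sum_DK(D)+\frac34\mathcal G-Ck\mathcal D-\overline\sum_{a\text{ clean}}\omega_a(Q_a+E_a).\tag{11}$$

**Lemma 10.** *The last sum in (11) is at most $C\mathcal G/k+\mathcal D$.*

*Proof.* We treat its terms in turn.

*The term $Q_a$.* Multiply the functions $m,\hat y,\hat\varphi$ by $\sqrt{\omega_v}$, and set them to zero at irregular variables. Their squared norms are at most $C\mathcal G$.

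Their means are much smaller. Indeed $\hat y_v^++\hat y_v^-=-\hat\varphi_v$, and comparison with the Hellinger distance gives
$$|m_v|+|\hat\varphi_v|\le C\sqrt{(\varphi_v+2^{-k})\kappa_v}.$$
So the squared means are at most $C\varepsilon\mathcal G$.

Let $\tilde Q_a$ be $Q_a$ computed with the new functions. By (P2),
$$\Big|\overline\sum_a\tilde Q_a\Big|\le Ck^22^{-k}(c\varepsilon+\sqrt d)\,\mathcal G.$$
For a dirty clause, Pinsker's inequality gives $|\tilde Q_a|\le\omega_aK_a$. For a clean clause, the terms of $\tilde Q_a$ and $\omega_aQ_a$ with indices $i,j$ agree unless $a$ is uphill for one of the two variables, say the $i$-th. In that case use $2|f_ig_j|\le2^{k/2}f_i^2+2^{-k/2}g_j^2$. A regular variable has at most one uphill clause and at most $2d$ clauses, so these discrepancies total at most $k^C2^{-k/2}\mathcal G$.

*The first term of $E_a$* contributes at most $k^C\varepsilon\mathcal G$.

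*The second term of $E_a$.* Apply (P2) to $f=\sqrt\omega\,\Delta^2$ and $g=\sqrt\omega\,\Delta$, restricted to regular variables. We have $\|f\|\,\|g\|\le\mathcal G$. By (7) and Cauchy–Schwarz, $\bar f\bar g\le Ck\sqrt\varepsilon\,\mathcal G$. The contribution is at most $k^C2^{-0.03k}\mathcal G$.

*Hot clauses.* Let $U$ be the set of regular variables with $\Delta_v\ge\alpha/2$. By (7) it is small enough for (P3), and each hot clause contains at least $\alpha k/2$ of its members. Apply (P3) to the members of $U$ and the hot clauses with $\omega>t$, and integrate over $t$. This gives
$$\overline\sum_{a\text{ hot}}\omega_a\le C\mathcal G/k.$$

Apply (P3) in the same way to the sets $\{v\text{ regular}:\varphi_v>u\}$, and integrate over $u\in[1/k,1]$. We get
$$\overline\sum_{a\text{ hot}}\omega_a\sum_j\varphi_j\le101\overline\sum_{a\text{ hot}}\omega_a+2\overline\sum_{v\text{ regular}}\omega_v\varphi_v\mathbf 1_{\varphi_v>1/k}.$$
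A regular variable is a star with probability at most $2^{-k}$ under $\pi$. So $\varphi_v>1/k$ implies $\kappa_v\ge k\varphi_v/2$, and the right side is at most $C\mathcal G/k$. ∎

### C.4 Dirty Clauses

By (11) and Lemma 10, $K\ge\frac14\overline\sum_DK(D)-Ck\mathcal D$. Every dirty clause meets a block. The next lemma therefore gives $K\ge0$ and completes the proof of Proposition 1.

**Lemma 11.** *For every block $D$,*
$$\sum_{a\text{ dirty},\ a\cap D\ne\emptyset}\omega_aK_a\le2^{1-k}K(D).$$

*Proof.* Root the tree of $D$ at a variable of $D$, and let $e_v$ be the parent edge of $v$. Let $J_v$ be the conditional relative entropy of the configuration at $v$ and its child clauses, given the color of $e_v$. Then $K(D)=\sum_{v\in D}J_v$.

Let $N_v$ be the squared total variation distance between $\nu_{e_v}$ and $\pi_{e_v}$ if the parent clause of $v$ is clean. Let $N_v=K_{e_v}$ if it is dirty, and $N_v=0$ at the root. In a clean clause every color has probability at least $2^{-k-3}$ under $\pi_e$. So in all cases $N_v\le K_{e_v}\le4^kN_v$.

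Let $a$ be a child clause of $v$, and let $v'$ be a child of $a$. We claim that
$$K_a\le J_v+4^kN_v,\qquad N_{v'}\le2J_v+\theta_aN_v,\tag{12}$$
where $\theta_a=k^34^{-k}$ if $a$ is clean and $\theta_a=4^k$ if $a$ is dirty. The first inequality and the dirty case follow from the chain rule.

Suppose $a$ is clean. Under $\pi$, whatever the color of $e_v$, the edge $(v,a)$ has color $\mathsf r$ with probability $O(2^{-k})$. Given any other color there, the law of $e_{v'}$ is within $O(k2^{-k})$ of $q_{e_{v'}}$ restricted to the colors other than $\mathsf r$. So the transition from $e_v$ to $e_{v'}$ contracts total variation by a factor $Ck2^{-k}$. Pinsker's inequality now gives (12).

Iterating (12), for a dirty clause $a$ we get
$$K_a\le2\sum_{v_0}J_{v_0}\prod_{i=2}^{\ell}\theta_{a_i},\tag{13}$$
where $v_0$ runs over the ancestors of $a$, and $v_0,a_1,v_1,\dots,v_{\ell-1},a_\ell=a$ is the path from $v_0$ to $a$.

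For such a path, let $V$ consist of its irregular variables, together with one irregular variable from each dirty $a_i$ that contains none of these. Then $V$ is nonempty, and each of its members lies in at most two of the $a_i$. The set $V\cup\{v_0,\dots,v_{\ell-1}\}$ is connected and meets $a$. By the definition of height,
$$\omega_a\le(4/3)^\ell\prod_{v\in V}(3/4)^{\zeta_v-1}\le(4/3)^\ell\prod_{v\in V}\frac{2^{-11k}}{d_v}.$$

Consider the factor $\frac43k\,d_{v_{i-1}}\theta_{a_i}$. It is at most $1/2$ if $a_i$ is clean. If $a_i$ is dirty, it is at most $2^{4k-1}$ when $v_{i-1}$ is regular, and at most $2^{4k-1}d_{v_{i-1}}$ otherwise. Since $\theta_{a_1}\ge4^{-k}$, we obtain
$$\omega_a\prod_{i=2}^\ell\theta_{a_i}\le2^{-k}\,2^{-\ell}\prod_{i=0}^{\ell-1}\frac1{k\,d_{v_i}}.$$

For fixed $v_0$ and $\ell$, the last product sums to at most $1$ over all paths. Multiplying (13) by $\omega_a$ and summing over the dirty clauses gives at most $2^{1-k}\sum_vJ_v=2^{1-k}K(D)$. ∎
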